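# The Price of Interactions in Probabilistic Explanations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koriche, Lagniez and Tran (2026) explain a prediction by a $k$-sparse linear function that is anchored at the instance and fitted on a neighborhood of concentration $\sigma$. They approximate the optimal fidelity error in polynomial time within a factor $O(ke^{\sigma})$, and ask whether their analysis extends to sparse polynomials of degree $q$. We determine how far any such extension can go. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm achieves a ratio $c_q e^{(q-2)\sigma}$, and a guarantee of the form $\mathrm{poly}(k)\,e^{\sigma}$ is impossible from degree four on. We complement this bound with an algorithm of ratio $C_q e^{(q-1)\sigma}$. The ratio depends neither on $k$ nor on the dimension, although the restricted condition number grows with $k$. Its exponent is optimal for pairwise interactions. If the budget counts interactions only, the bounds meet in every degree, and the best ratio is $\Theta_q(e^{(q-2)\sigma})$.

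**Keywords:** Probabilistic Explanations · Feature Interactions · Sparse Polynomials · Hardness of Approximation

## 1 Introduction

A local explanation should be short enough to read, should reproduce the prediction being explained, and should follow the model on nearby inputs. Koriche et al. (2026) turn these requirements into one optimization problem. Given a model $f:\{-1,+1\}^d\to[-1,+1]$ and an instance $\boldsymbol x$, they seek a $k$-sparse linear function that equals $f(\boldsymbol x)$ at $\boldsymbol x$ and has small quadratic loss under

$$\mathcal D(\boldsymbol z)\propto \exp\left(-\tfrac{\sigma}{2}\|\boldsymbol z-\boldsymbol x\|_1\right).$$

This loss, the *fidelity error*, bounds the intractable *relevance error* up to a factor $(1+e^{-\sigma})^k$. Their Iterative Hard Thresholding (IHT) explainer minimizes it within a ratio $1+81k\cosh^2(\sigma/2)$.

The first open direction in their paper replaces features by monomials, so that explanations can describe interactions. We study this extension with one extra parameter $h$, the degree from which monomials are charged to the budget:

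$$
\begin{aligned}
\text{minimize}\quad & \mathsf F(P)=\tfrac14\,\mathbb E_{\boldsymbol z\sim\mathcal D}\big[(P(\boldsymbol z)-f(\boldsymbol z))^2\big]\\
\text{subject to}\quad & \deg P\le q,\qquad P(\boldsymbol x)=f(\boldsymbol x),\\
& P\text{ has at most }k\text{ monomials of degree at least }h.
\end{aligned}\tag{P1}
$$

Their convention is $h=0$. With $h=1$ the intercept is free. With $h=2$ the explanation is an additive model together with $k$ interactions.

**Example 1.** Suppose a loan applicant satisfies two conditions $z_1$ and $z_2$. The interaction $z_1z_2$ differs from $z_1+z_2-1$ only when both conditions are flipped, which is rare if $\sigma$ is large. One interaction can therefore stand in for three other terms. As the neighborhood shrinks, such substitutions become more accurate, and a good explanation has to choose among them.

We show that this choice has a computational price exponential in $q\sigma$. Our contributions are as follows.

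- **Lower bounds.** For $q\ge3$ and every fixed $\sigma$, a ratio $c_qe^{(q-\max\{h,2\})\sigma}$ is out of reach unless $\mathsf P=\mathsf{NP}$ (Theorem 2). For $q=2$ and $h\le1$, with $\sigma$ part of the input, so is $\mathrm{poly}(d)\,e^{(1-\varepsilon)\sigma}$ (Theorem 1).
- **An algorithm.** A ratio $C_qe^{(q-\max\{h,1\})\sigma}$ is achievable in polynomial time without exceeding the budget (Theorem 3). This matches the lower bound whenever $h\ge2$, and matches its exponent when $q=2$. For $h\le1$ and $q\ge3$, a gap of one factor $e^\sigma$ remains.
- **Sample complexity.** For $h\le1$, the algorithm applies to black-box models with a sample size linear in $k$ and logarithmic in $d$ (Theorem 4). Up to constants, pairwise interactions need no more samples than the IHT bound for linear explanations.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 proves the lower bounds, Section 5 presents the algorithm, and Section 6 concludes.

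## 2 Related Work

### 2.1 Explanations with Interactions

Probabilistic explanations were first studied as feature subsets (Wäldchen et al., 2021; Blanc et al., 2021). The closest work to ours is that of Koriche et al. (2026), from which we take anchoring, the neighborhood distributions, and the passage from fidelity to relevance. Their hardness theorem concerns relevance and gives no inapproximability result for fidelity. They also observe that monomial features lose the isotropy on which their IHT analysis relies.

Interactions have been studied for other objectives. Fumagalli et al. (2026) fit polynomials in order to estimate Shapley values. Refaeli et al. (2026) show that interactions of constant order make minimum sufficient explanations $\Sigma_2^p$-hard for neural additive models.

### 2.2 Sparse Regression

Covering problems are a classical source of hardness for sparse linear systems (Natarajan, 1995; Arora et al., 1997; Foster et al., 2015). Under a small-set expansion hypothesis, Lin et al. (2026) show that efficient algorithms must enlarge the support almost linearly in the restricted condition number. These reductions encode the instance in the design matrix. In (P1) the design consists of *all* monomials of degree at most $q$ under a fixed product distribution, so the instance must be encoded in $f$ alone.

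On the positive side, general guarantees for greedy and thresholding methods enlarge the support by a factor depending on the restricted condition number (Shalev-Shwartz et al., 2010; Jain et al., 2014; Axiotis and Sviridenko, 2021). Our algorithm keeps the budget exact. Its last phase uses the sampling argument of Maurey, Jones and Barron (see Barron et al., 2008), adapted to the anchoring constraint.

## 3 Problem Formulation

### 3.1 Notation

**Distributions.** Replacing $z_j$ by $x_jz_j$ changes monomials only by a sign, so we assume $\boldsymbol x=\boldsymbol 1$. Under $\mathcal D$, the coordinates are independent, with mean $\nu=\tanh(\sigma/2)$ and variance $\lambda=1-\nu^2$. Note that

$$1/\lambda=\cosh^2(\sigma/2),\qquad \nu^2/\lambda=\sinh^2(\sigma/2).$$

We write $\|g\|^2=\mathbb E_{\mathcal D}[g^2]$, so that $\mathsf F(P)=\frac14\|f-P\|^2$.

**Polynomials.** Polynomials in $\boldsymbol z$ are multilinear, and $z^S=\prod_{j\in S}z_j$. Sparsity always refers to these monomials. With $y_j=z_j-\nu$, every polynomial also has a *centered expansion*

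$$P=\sum_U P_U\,y^U,\qquad \|P\|^2=\sum_U\lambda^{|U|}P_U^2 .$$

For $U\subseteq S$, the centered coefficient of $z^S$ at $U$ is $\nu^{|S|-|U|}$.

**Approximation.** The parameters $0\le h\le q$ are constants. Until Section 5.3, $f$ is given as a rational polynomial of degree at most $q$, and $\nu$ is rational. An algorithm has *ratio* $r$ if it always returns a feasible $P$ with $\mathsf F(P)\le r\mathsf F^*$, where $\mathsf F^*$ is the optimum of (P1). It is *efficient* if its running time is polynomial in the input length and in $e^\sigma$. Ratios are invariant under scaling of $f$, so the range $[-1,+1]$ plays no role in them.

### 3.2 From Linear to Polynomial Explanations

The linear case is the baseline, and it involves no loss at all. The argument below is close to the sparse projection of Kyrillidis et al. (2013).

**Lemma 1 (Linear Explanations).** *For $q=1$, problem (P1) can be solved exactly in polynomial time.*

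*Proof.* For $P=w_0+\sum_jw_jz_j$,

$$\|f-P\|^2=\lambda\sum_j(f_{\{j\}}-w_j)^2+\Big(f_\emptyset-w_0-\nu\sum_jw_j\Big)^2 .$$

The last term and the constraints are invariant under permutations of $w_1,\dots,w_d$. By the rearrangement inequality, some optimum is ordered like $(f_{\{j\}})_j$. Its nonzero weights then occupy a prefix and a suffix of that order. It suffices to solve an anchored least-squares problem on each of these $O(k^2)$ supports, with and without the intercept. ∎

For $q\ge2$, the restricted eigenvalue argument used for IHT fails even with infinitely many samples.

**Example 2.** The polynomials $(z_1-z_2)(z_3+\dots+z_{k+2})$ and $(z_1-z_2)(z_3-z_4)$ vanish at $\boldsymbol x$. Their squared norms, divided by their sums of squared weights, are $\lambda(k\nu^2+\lambda)$ and $\lambda^2$. For $k\ge2$, the restricted condition number of order $2k$ is thus at least $1+k\sinh^2(\sigma/2)$. At $\sigma=1$ and $k=3$, this already exceeds the threshold $16/9$ required by Koriche et al. (2026).

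## 4 Problem Complexity

An error in a centered coefficient of degree $j$ has weight $\lambda^j$. Both reductions exploit these scales. A solution of the source problem gives an explanation whose error lies entirely in degree $q$. Conversely, any explanation that is accurate in one low degree reveals a solution.

### 4.1 Pairwise Interactions

**Source Problem.** In *Distinct Numerical Matching with Target Sums*, we are given three sets $A,B,C$ of $n$ positive integers, all distinct. The question is whether they can be partitioned into triples $(a,b,c)\in A\times B\times C$ with $a+b=c$. Hulett et al. (2008) prove that this problem is strongly NP-complete, and use it to show that sparsest multigraph realizations of a degree sequence are hard to find. We adapt that idea to signed real weights.

**Theorem 1 (Hardness in Degree Two).** *Let $q=2$, $h\le1$ and $\varepsilon>0$, and let $\sigma$ be part of the input. Unless $\mathsf P=\mathsf{NP}$, no efficient algorithm has ratio $\mathrm{poly}(d)\,e^{(1-\varepsilon)\sigma}$.*

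*Proof.* Let $L$ be five times the largest input number. Add $L$, $3L$ and $4L$ to the elements of $A$, $B$ and $C$, respectively, and call the results $a_1,\dots,a_d$, with $d=3n$. Two of these numbers can sum to a third only if the three come from $A$, $B$ and $C$, with the sum in $C$. Put $W=\frac12\sum_va_v$, $k=2n$, and

$$f=W\,y_1y_2+\nu\sum_va_vy_v+\nu^2W .$$

Suppose a matching exists. In each triple, join each summand to the sum by an edge whose weight is that summand. The resulting $2n$ edges satisfy $\sum_{e\ni v}w_e=a_v$ and $\sum_ew_e=W$. For $P=\sum_ew_ez^e$ we get $P-f=\sum_ew_ey^e-Wy_1y_2$. This difference vanishes at $\boldsymbol x$, and $\|f-P\|^2\le4W^2\lambda^2$.

Conversely, view the nonconstant monomials of a feasible $P$ as at most $2n$ edges and loops on $3n$ vertices. At least $n$ components are trees without loops. Give the two sides of such a tree signs $\epsilon_v=\pm1$. Summing over its vertices, $\sum_v\epsilon_vP_{\{v\}}=0$. If the integer $\sum_v\epsilon_va_v$ is nonzero for some tree, Cauchy–Schwarz gives $\|f-P\|^2\ge\lambda\nu^2/d$.

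Otherwise every tree has at least three vertices, because the $a_v$ are positive and distinct. There are then exactly $n$ trees. Each is a path on three vertices whose middle number is the sum of the other two, so a matching exists.

The gap between positive and negative instances is therefore $\sinh^2(\sigma/2)/(4dW^2)$. By strong NP-completeness we may assume $W\le\mathrm{poly}(d)$. Taking $\nu=1-d^{-b}$ for a large constant $b$ proves the claim. ∎

### 4.2 An Additive Gadget

Higher degrees raise a new obstacle. If the error lies only in degree $q$, then $f$ discloses every lower centered coefficient of the optimal explanation. These coefficients must not give away the solution.

We therefore build, for each set $T$, a polynomial that agrees below degree $q$ with a sum of polynomials attached to the elements of $T$. The agreement holds up to certain *neutral* monomials, which we later force into every good explanation. All partitions of the ground set then look alike. The number of other monomials must be independent of $|T|$.

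Fix $2\le h<q$. We first work in an auxiliary ring.

**Labelings.** Call the elements of $[q]$ *colors*, and its $h$-element subsets *faces*. Let $\Gamma$ be a group $\mathbb Z^n$. A *labeling* $\omega$ assigns a label $\omega_e\in\Gamma$ to each face $e$. Its *charge* is $\Theta(\omega)=\sum_e\omega_e$, and it is *neutral* if $\Theta(\omega)=0$.

Let $\mathcal A$ be the Laurent polynomial ring over $\mathbb Q$ with basis $X^\omega$ and product $X^\omega X^{\omega'}=X^{\omega+\omega'}$. We write $X_e^g$ for the basis element with label $g$ on $e$ and $0$ elsewhere, and we extend $\Theta$ linearly to $\mathcal A$. The neutral basis elements span a subring $\mathcal B$. It is again a Laurent polynomial ring, hence Noetherian.

For a color $v$, let $I_v$ be the ideal of $\mathcal A$ generated by all $X_e^g-1$ with $e\ni v$. It is the kernel of the map that *erases $v$*, by setting to zero the labels of the faces containing $v$. Put $J_v=I_v\cap\mathcal B$.

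For a face $e$, the map $\pi_e(X^\omega)=X^\omega X_e^{-\Theta(\omega)}$ is a ring homomorphism $\mathcal A\to\mathcal B$ that fixes $\mathcal B$. If $v$ lies in both $e$ and $e'$, then $\pi_e(X_{e'}^g-1)=X_{e'}^gX_e^{-g}-1\in J_v$. Hence

$$\pi_e(I_v^{\,p})\subseteq J_v^{\,p}\qquad\text{for all }v\in e\text{ and }p\ge1. \tag{1}$$

**Example 3.** Let $q=3$, $h=2$ and $Y_g=X_{12}^g-1$, so that $\Theta(Y_g)=g$. Then $Y_{a+b}-Y_a-Y_b=(X_{12}^a-1)(X_{12}^b-1)$. After erasing any one color, this coincides with the neutral element $(X_{12}^aX_{13}^{-a}-1)(X_{12}^bX_{23}^{-b}-1)$.

To obtain such an identity in every degree, we find a neutral approximation for each color separately and then glue these approximations.

**Lemma 2 (Gluing).** *Let $\Gamma=\mathbb Z^2$. There is an integer $N=N(q,h)$ such that, if $G\in\mathcal B+I_v^N$ for every color $v$, then $G\in\mathcal B+\bigcap_vI_v$.*

*Proof.* For ideals $\mathfrak a,\mathfrak b$ of a Noetherian ring, the Artin–Rees lemma gives $\mathfrak a^s\cap\mathfrak b\subseteq\mathfrak a\mathfrak b$ for all large $s$ (Atiyah and Macdonald, 1969, Chapter 10). By induction, finitely many ideals satisfy $\bigcap_v\mathfrak a_v^s\subseteq\prod_v\mathfrak a_v$ for all large $s$.

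We prove the following by induction on $i$: for each $p$ there is an $N$ such that the hypothesis yields one $B\in\mathcal B$ with $G-B\in I_v^p$ for all $v\le i$. The case $i=1$ is immediate, and the case $i=q$, $p=1$ is the lemma.

Let $i>1$. In $\mathcal B$, put $\mathfrak a_v=J_v^p+J_i^p$ for $v<i$, and choose $s$ as above. For $N$ large enough, the induction hypothesis gives $B'\in\mathcal B$ with $G-B'\in I_v^{ps}$ for all $v<i$. There is also $B''\in\mathcal B$ with $G-B''\in I_i^{ps}$. Thus $B'-B''\in I_v^{ps}+I_i^{ps}$ for each $v<i$.

Since $h\ge2$, some face $e$ contains both $v$ and $i$. Applying $\pi_e$ and (1) gives $B'-B''\in J_v^{ps}+J_i^{ps}\subseteq\mathfrak a_v^s$. Consequently,

$$B'-B''\in\prod_{v<i}\mathfrak a_v\subseteq\prod_{v<i}J_v^p+J_i^p .$$

Write $B'-B''=C'+C''$ accordingly. Then $B=B'-C'=B''+C''$ has the required property. ∎

Fix this $N$. In variables $\boldsymbol t=(t_e)$ indexed by faces, define

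$$\varphi(\boldsymbol t)=\int_0^1\Big(1-\prod_e(1-st_e)^N\Big)\frac{ds}{s},\qquad Y_g=\varphi\big((X_e^g)_e\big).$$

The polynomial $\varphi$ is rational, depends only on $q$ and $h$, and has no constant term. So every labeling in $Y_g$ has a positive multiple of $g$ as its charge. The derivative of $s\mapsto\varphi(s,\dots,s)$ at $s=1$ equals $1$, which gives

$$\Theta(Y_g)=g. \tag{2}$$

For $T\subseteq[n]$, let $Y_T$ denote $Y_g$ with $g$ the indicator vector of $T$, and let $Y_i=Y_{\{i\}}$.

**Lemma 3 (Additivity).** *For every nonempty $T\subseteq[n]$ there is $Z_T\in\mathcal B$, with all labels supported in $T$, such that*

$$Y_T-\sum_{i\in T}Y_i-Z_T\in\bigcap_vI_v .$$

*Up to renaming coordinates, $Z_T$ depends only on $q$, $h$ and $|T|$.*

*Proof.* Fix a face $e$. For $t_e$ near $1$, a change of variable gives

$$\varphi(\boldsymbol t)-\varphi(\boldsymbol t/t_e)=\ln t_e-\int_{1/t_e}^1\prod_{e'}(1-st_{e'})^N\,\frac{ds}{s}.$$

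On the interval of integration, $|1-st_e|\le|1-t_e|$. Let $\ell(t)=-\sum_{j=1}^N(1-t)^j/j$ be the truncated logarithm. The Laurent polynomial $\varphi(\boldsymbol t)-\varphi(\boldsymbol t/t_e)-\ell(t_e)$ is then $O(|t_e-1|^N)$ as $t_e\to1$, for all values of the other variables. It is therefore divisible by $(t_e-1)^N$. Substituting $t_{e'}=X_{e'}^g$, we obtain, for every $v\in e$,

$$Y_g-\pi_e(Y_g)\equiv \ell(X_e^g)\pmod{I_v^N}.$$

Now let $a,b$ be the standard basis of $\mathbb Z^2$, and put $G=Y_{a+b}-Y_a-Y_b$. The polynomial $\ell(tt')-\ell(t)-\ell(t')$ lies in the ideal $(t-1,t'-1)^N$. Hence $G-\pi_e(G)\in I_v^N$ whenever $v\in e$. Lemma 2 yields $Z\in\mathcal B$ with $G-Z\in\bigcap_vI_v$.

A homomorphism $\mathbb Z^2\to\mathbb Z^n$, applied to all labels, preserves neutrality, the ideals $I_v$, and the definition of $Y$. So the identity transfers to any $a,b\in\mathbb Z^n$. Add the elements of $T$ one at a time, and sum the resulting $|T|-1$ identities. ∎

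**From Labelings to Monomials.** A *variable of color $v$* is a pair $(v,\beta)$, where $\beta$ assigns labels to the faces containing $v$. A *pattern* $\alpha$ chooses a nonempty subset $\alpha(e)$ of each face $e$. Let $S(\omega,\alpha)$ consist of one variable $(v,\beta)$ of each color, with $\beta_e=\omega_e$ if $v\in\alpha(e)$ and $\beta_e=0$ otherwise. Define a linear map $\rho$ by

$$\rho(X^\omega)=\sum_\alpha\Big(\prod_e(-1)^{|\alpha(e)|-1}\Big)z^{S(\omega,\alpha)} .$$

By inclusion–exclusion, the signs in this sum add up to $1$.

Call a polynomial *balanced* if each of its monomials has exactly one variable of each color, and it vanishes when all variables of any single color are set to $1$. This is a partite form of the null designs of Graver and Jurkat (1973).

**Lemma 4 (Realization).** *If $G\in\bigcap_vI_v$, then $\rho(G)$ is balanced. Every balanced $R=\sum_Sc_Sz^S$ satisfies $R(\boldsymbol x)=0$ and $\|R\|^2=\lambda^q\sum_Sc_S^2$.*

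*Proof.* Set the variables of color $v$ to $1$ in $\rho(X^\omega)$. For a face $e\ni v$ and a nonempty $A\subseteq e\setminus\{v\}$, the choices $\alpha(e)=A$ and $\alpha(e)=A\cup\{v\}$ cancel. Only $\alpha(e)=\{v\}$ remains, and then $\omega_e$ appears in no remaining variable. The result thus depends on $\omega$ only through its erasure at $v$. By linearity it is zero on $I_v$.

A balanced $R$ is a linear form in the variables of each color, and this form vanishes on the all-ones vector. So $R(\boldsymbol x)=0$, and subtracting $\nu$ from all variables of one color leaves $R$ unchanged. Doing so for every color gives $R=\sum_Sc_Sy^S$. ∎

### 4.3 Higher-Order Interactions

Let $C_1=C_1(q,h)$ bound the number of monomials of $\rho(Y_g)$ for all $g$. The number of terms of $\varphi$ times the number of patterns is such a bound.

**Source Problem.** For every constant $K$ there is a $\Delta$ such that, unless $\mathsf P=\mathsf{NP}$, *Minimum Dominating Set* has no polynomial-time $K$-approximation on graphs of maximum degree $\Delta$. Indeed, Chlebík and Chlebíková (2008) prove hardness within $\ln\Delta-O(\ln\ln\Delta)$. We take $K=2^qC_1+1$. In what follows, $O(1)$ depends only on $q$, $h$ and this $\Delta$.

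Given such a graph on $[n]$, let $\mathcal T$ be the family of nonempty subsets of closed neighborhoods. Its members have size $O(1)$, and each vertex lies in $O(1)$ of them.

**The Construction.** For $T\in\mathcal T$, let $\Omega_T$ be the set of labelings occurring in $Y_T$, in $Z_T$, or in some $Y_i$ with $i\in T$. It has $O(1)$ members, whose labels are supported in $T$ and have entries of size $O(1)$. Put $\Omega=\bigcup_T\Omega_T$.

For each $T$ and each color $v$, introduce a new variable $(v,T)$ of that color. Define

$$Q_T=\prod_v\big(z_{(v,0)}-z_{(v,T)}\big),\qquad R_T=\rho\Big(Y_T-\sum_{i\in T}Y_i-Z_T\Big)-\gamma_TQ_T,$$

where $\gamma_T$ is chosen to cancel the monomial $\prod_vz_{(v,0)}$. By Lemmas 3 and 4, $R_T$ is balanced. Each of its monomials contains a variable $(v,T)$ or a nonzero label supported in $T$. Thus $R_T$ and $R_{T'}$ share no monomial when $T\cap T'=\emptyset$.

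Let $\mathcal N$ consist of the sets $S(\omega,\alpha)$ with $\omega\in\Omega$ neutral, together with the monomials of all the $Q_T$. The model is

$$f=\sum_{i=1}^n\rho(Y_i)+\frac{n}{\lambda^q}\sum_{S\in\mathcal N}z^S .$$

Its domain consists of the $d=\Theta(n)$ variables occurring in the $Q_T$ and in the sets $S(\omega,\alpha)$ with $\omega\in\Omega$.

**Reading Charges in Degree $h$.** Let $U$ be a set of $h$ variables. If $U\subseteq S(\omega,\alpha)$ for some $\omega\in\Omega$, its colors form a face $e$, and we put $\theta(U)=\omega_e$. This is well defined: the variables of $U$ carry the label $0$ or $\omega_e$ on $e$, and at least one carries $\omega_e$. For all other $U$, put $\theta(U)=0$. Define

$$\Lambda(P)=\sum_{|U|=h}P_U\,\theta(U)\in\mathbb R^n .$$

Then $\Lambda(z^{S(\omega,\alpha)})=\nu^{q-h}\Theta(\omega)$ for $\omega\in\Omega$, and $\Lambda(z^S)=0$ for $S\in\mathcal N$. With (2), this gives

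$$\Lambda(f)=\nu^{q-h}\boldsymbol 1 . \tag{3}$$

The matrix with columns $\theta(U)$ has $O(1)$ nonzero entries in each row and column, all of size $O(1)$. Its operator norm is therefore bounded, and for a constant $C_2\ge1$,

$$\|\Lambda(g)\|_2^2\le C_2\,\lambda^{-h}\|g\|^2\quad\text{for every polynomial }g. \tag{4}$$

**Lemma 5 (Explanations and Dominating Sets).** *Let $\sigma>0$, $1\le\kappa\le n$ and $k=|\mathcal N|+C_1\kappa$. There is a constant $C_3$ such that:*

1. *if the graph has a dominating set of size $\kappa$, some anchored $P$ with at most $k$ monomials in total satisfies $\|f-P\|^2\le C_3\kappa\lambda^q$;*
2. *from any feasible $P$ with $\|f-P\|^2\le\kappa\,\nu^{2(q-h)}\lambda^h/C_2$, one can compute in polynomial time a dominating set of size at most $K\kappa$.*

*Proof.* *Clause 1.* Partition $[n]$ into at most $\kappa$ sets $T_j\in\mathcal T$, and let $P=f+\sum_jR_{T_j}$. The terms $\rho(Y_i)$ cancel. What remains is $\sum_j\rho(Y_{T_j})$ plus a combination of monomials in $\mathcal N$, which fits the budget. By Lemma 4, $P(\boldsymbol x)=f(\boldsymbol x)$. The $R_{T_j}$ share no monomial, and each has $O(1)$ bounded coefficients. The same lemma gives $\|f-P\|^2=O(\kappa\lambda^q)$.

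*Clause 2.* No monomial of $\rho(Y_i)$ lies in $\mathcal N$, since $\Lambda$ is nonzero on it. So each $S\in\mathcal N$ has coefficient $n/\lambda^q$ in $f$. In degree $q$, monomial and centered coefficients coincide. If $P$ omitted some $S\in\mathcal N$, we would have $\|f-P\|^2\ge n^2/\lambda^q>\kappa$, contrary to the hypothesis.

Hence $P$ contains all of $\mathcal N$, and at most $C_1\kappa$ other monomials of degree at least $h$. Only the latter contribute to $\Lambda(P)$. Each contains at most $2^q$ sets $U$, and each $\theta(U)$ is supported in a member of $\mathcal T$. We can thus list at most $2^qC_1\kappa$ members of $\mathcal T$ that cover the support of $\Lambda(P)$.

By (3), $\Lambda(f-P)$ equals $\nu^{q-h}$ at every uncovered vertex. By (4), at most $\kappa$ vertices are uncovered. These vertices, together with one center for each listed set, dominate the graph. ∎

**Theorem 2 (Hardness in Higher Degrees).** *Let $q\ge3$, $0\le h<q$, and $p=q-\max\{h,2\}$. There is $c_q>0$ such that the following hold unless $\mathsf P=\mathsf{NP}$.*

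1. *For every fixed $\sigma>0$ with $\nu$ rational, no polynomial-time algorithm has ratio $c_q\sinh^{2p}(\sigma/2)$.*
2. *If $\sigma$ is part of the input and $\varepsilon>0$, no efficient algorithm has ratio $\mathrm{poly}(d)\,e^{(p-\varepsilon)\sigma}$.*

*Proof.* Let $h\ge2$. The quotient of the two thresholds in Lemma 5 is $(\nu^2/\lambda)^{p}/(C_2C_3)$. Run an algorithm with this ratio for each $\kappa\le n$. When $\kappa$ is the domination number, its output yields a $K$-approximate dominating set. This proves the first claim. The second follows by taking $\nu=1-d^{-b}$ for a large constant $b$, which is possible because $d$ does not depend on $\nu$.

For $h\le1$, use the construction for $h=2$. Clause 1 counts all monomials, and every explanation feasible for $h\le1$ is feasible for $h=2$. ∎

Since $k=O(d)$ in these instances, a ratio $\mathrm{poly}(k)\cosh^2(\sigma/2)$ is impossible for $q\ge4$ and $h\le2$.

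An additive tolerance does not circumvent either theorem. After $f$ is scaled into $[-1,+1]$, the thresholds remain inverse polynomial in $d$ and $e^\sigma$. With $c_q$ halved, and unless $\mathsf{NP}=\mathsf{RP}$, the same ratios $r$ are excluded for randomized black-box explainers that guarantee $\mathsf F(P)\le r\mathsf F^*+\eta$ in time $\mathrm{poly}(d,e^\sigma,1/\eta)$.

## 5 Dealing with Ill-Conditioning

Example 2 suggests that the approximation ratio might have to grow with $k$. It does not. Our algorithm selects monomials from the highest degree down, discounting what the monomials already selected can imitate. It holds back part of the budget and spends that part greedily.

We use the inner product $\langle P,Q\rangle=\sum_UP_UQ_U$ on centered coefficients, with norm $|P|$. Let $\partial_T$ be the derivative in the variables of $T$, so that $\partial_Tz^S=z^{S\setminus T}$ if $T\subseteq S$, and $0$ otherwise. It acts on the $y^S$ in the same way. If $\deg g\le q$ and $u$ does not involve the variables of $S$, then

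$$\lambda^q|g|^2\le\|g\|^2,\qquad\sum_T|\partial_Tg|^2\le2^q|g|^2,\qquad|z^Su|^2=(1+\nu^2)^{|S|}|u|^2\le2^{|S|}|u|^2 . \tag{5}$$

### 5.1 The Layered Thresholding Explainer

In this section the anchor may be any prescribed value $c$, in place of $f(\boldsymbol x)$. A set is *counted* if its size lies between $h$ and $q$. We may assume that $k$ is at most the number of counted sets.

For a family $\mathcal K$ of counted sets, let $\mathrm{fit}(\mathcal K)$ minimize $\|f-P\|$ subject to $P(\boldsymbol x)=c$, over the span of the monomials of $\mathcal K$ and those of degree below $h$. Infeasible fits are skipped.

> **Algorithm 1.** For every tuple $(n_h,\dots,n_q)$ with $0\le n_j\le\binom dj$ and sum at most $k$:
>
> 1. Set $\Pi=\emptyset$. For $j=q$ down to $h$:
>    - for each $T$ of size $j$, let $V_T=\mathrm{span}\{z^{S\setminus T}:S\in\Pi,\ S\supsetneq T\}$;
>    - let $u_T$ be the component of the constant $1$ orthogonal to $V_T$ for $\langle\cdot,\cdot\rangle$, and put $s_T=\langle\partial_Tf,u_T\rangle/|u_T|$;
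>    - add to $\Pi$ the $n_j$ sets with largest $|s_T|$, breaking ties in a fixed order.
> 2. For every *seed* $\mathcal K$ of size at most $k$, obtained from $\Pi$ by deleting at most one set and adding at most two: while $|\mathcal K|<k$, add the counted set that makes $\|f-\mathrm{fit}(\mathcal K)\|$ smallest.
>
> Return the best fit found.

Distinct monomials are linearly independent, so $1\notin V_T$ and $u_T\ne0$. The algorithm solves $d^{O(q)}$ rational linear systems of size $d^{O(q)}$.

### 5.2 Approximation Analysis

Let $P^*=\sum_Tw_Tz^T$ be optimal, let $\mathcal K^*$ be its counted support, and put $g=f-P^*$. The first lemma shows that the monomials missed by Step 1 have small total weight, compared with the budget held back.

**Lemma 6 (Selection).** *For some tuple, Step 1 produces $\Pi$ with $|\Pi|=|\mathcal K^*|-m$ for an integer $m\ge0$, such that $A=\mathcal K^*\setminus\Pi$ satisfies $|A|\le2m$ and*

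$$\Big(\sum_{T\in A}|w_T|\,|u_T|\Big)^2\le18\cdot2^q(6q)^{2q}\,m\,|g|^2 .$$

*Proof.* We choose the $n_j$ in decreasing order of $j$. Let $\mathcal K_j$ be the sets of size $j$ in $\mathcal K^*$, and let $\mathrm{Top}_j$ be the $|\mathcal K_j|$ sets with largest $|s_T|$. Put $B_j=\mathrm{Top}_j\setminus\mathcal K_j$, $m_j=|B_j|$, $n_j=|\mathcal K_j|-m_j$, and $m=\sum_jm_j$.

Each set of $A_j=\mathcal K_j\setminus\Pi$ lies among the $m_j$ sets of $\mathcal K_j\setminus\mathrm{Top}_j$, or among the last $m_j$ sets of $\mathrm{Top}_j$. Hence $|A_j|\le2m_j$ and $\sum_{A_j}|s_T|\le2\sum_{B_j}|s_T|$. Put $t_T=w_T|u_T|$, which vanishes on $B_j$. It follows that

$$H_j:=\sum_{T\in A_j}|t_T|\le2\sum_{T\in A_j\cup B_j}|s_T-t_T| . \tag{6}$$

Next we compare $s_T$ with $t_T$. Let $S\supsetneq T$. If $S\in\Pi$, then $z^{S\setminus T}\in V_T$. In any case, $z^{S\setminus T}(1-u_S)\in z^{S\setminus T}V_S\subseteq V_T$. Therefore

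$$\partial_TP^*\equiv w_T+\sum_{S\in A,\ S\supsetneq T}w_S\,z^{S\setminus T}u_S\pmod{V_T}.$$

Take the inner product with $u_T/|u_T|$. Since $\langle1,u_T\rangle=|u_T|^2$, the bounds in (5) give

$$|s_T-t_T|\le|\partial_Tg|+\sum_{S\in A,\ S\supsetneq T}2^{|S\setminus T|/2}\,|t_S| .$$

Insert this into (6). There are at most $3m$ sets in $A_j\cup B_j$, and a set of size $i$ has at most $q^{i-j}$ subsets of size $j$. By Cauchy–Schwarz and (5),

$$H_j\le a+2\sum_{i>j}(\sqrt2\,q)^{i-j}H_i,\qquad a=\sqrt{12\cdot2^q\,m}\;|g| .$$

As $\frac16+2\sum_{i\ge1}(\sqrt2/6)^i<1$, downward induction gives $H_j\le a(6q)^{q-j}$. So $\sum_jH_j\le\frac65a(6q)^q$, and squaring concludes the proof. ∎

**Theorem 3 (Approximation Guarantee).** *Let $h'=\max\{h,1\}$. Algorithm 1 has ratio at most*

$$290\,(12q)^{2q}\cosh^{2(q-h')}(\sigma/2).$$

*Proof.* Consider the tuple of Lemma 6. Note that $|\Pi\setminus\mathcal K^*|=|A|-m\le m$. If $m\le1$, then $\mathcal K^*$ is itself a seed and the output is optimal. Assume $m\ge2$.

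*Step 1: small atoms.* Let $V$ be the span of the monomials of $\Pi$ and those of degree below $h'$. For $T\in A$, let $\psi_T$ be the part of the centered expansion of $z^Tu_T$ of degree at least $h'$. Then $\psi_T-z^T\in V$, so $P^*-\sum_Aw_T\psi_T\in V$. Moreover, $\|\psi_T\|^2\le\lambda^{h'}2^q|u_T|^2$. By Lemma 6 and (5), the mass $L=\sum_A|w_T|\,\|\psi_T\|$ satisfies

$$L^2\le18\,(12q)^{2q}\,m\,\lambda^{h'-q}\|g\|^2 . \tag{7}$$

Discard the sets with $\psi_T=0$. If none remains, then $P^*\in V$, and the seed $\Pi$, with $\emptyset$ added if $h=0$, gives an optimal fit.

*Step 2: anchoring.* Let $T_0\in A$ maximize $|\psi_T(\boldsymbol x)|/\|\psi_T\|$, and put

$$\psi'_T=\psi_T-\frac{\psi_T(\boldsymbol x)}{\psi_{T_0}(\boldsymbol x)}\,\psi_{T_0},$$

with $0/0$ read as $0$. Then $\psi'_T(\boldsymbol x)=0$ and $\|\psi'_T\|\le2\|\psi_T\|$. The polynomial $P_0=P^*-\sum_Aw_T\psi'_T$ is anchored, lies in $V+\mathbb Rz^{T_0}$, and is within distance $2L$ of $P^*$.

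Take the seed $\Pi\cup\{T_0\}$, with $\emptyset$ added if $h=0$. Its span contains $P_0$, and it leaves room for at least $m-2$ greedy steps.

*Step 3: greedy completion.* Draw $T\in A$ with probability $|w_T|\,\|\psi_T\|/L$, and let

$$Q=P_0+L\,\mathrm{sign}(w_T)\,\psi'_T/\|\psi_T\| .$$

This polynomial is anchored and uses at most one counted monomial outside the seed. It satisfies $\mathbb EQ=P^*$ and $\mathbb E\|Q-P^*\|^2\le4L^2$.

Let $E_i$ be the squared error of the fit after $i$ greedy steps, so that $E_0\le2\|g\|^2+8L^2$. If $P$ is the fit before step $i$ and $\tau\in[0,1]$, that step does at least as well as every realization of $(1-\tau)P+\tau Q$. Taking expectations and using convexity,

$$E_i\le(1-\tau)E_{i-1}+\tau\|g\|^2+4\tau^2L^2 .$$

With $\tau=2/(i+2)$, induction gives $E_i\le2\|g\|^2+16L^2/(i+2)$. Setting $i=m-2$ and applying (7) proves the theorem. ∎

Every ratio is at least $1$, and $e^\sigma/8\le\max\{1,\sinh^2(\sigma/2)\}\le\cosh^2(\sigma/2)\le e^\sigma$. Theorems 2 and 3 therefore combine as follows.

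**Corollary 1 (The Price of Interactions).** *Let $2\le h\le q$ and assume $\mathsf P\ne\mathsf{NP}$. For every fixed $\sigma$ with $\nu$ rational, the best polynomial-time ratio for (P1) is $\Theta(e^{(q-h)\sigma})$, with constants depending only on $q$.*

### 5.3 From Samples to Relevance

We now return to an arbitrary black-box model $f$ with values in $[-1,+1]$. The relevance error of an explanation is

$$\mathsf R(P)=\tfrac14\,\mathbb E\big[(f(\boldsymbol z)-f(\boldsymbol x))^2\mid P(\boldsymbol z)=P(\boldsymbol x)\big].$$

**Theorem 4 (Black-Box Guarantee).** *Let $h\le1$, $k\ge1$ and $\varepsilon,\delta\in(0,1)$. Let $r$ be the ratio of Theorem 3, or $r=1$ if $q=1$. From $f(\boldsymbol x)$ and*

$$O\big(2^q r^2\,k\,\varepsilon^{-2}\,(q\ln(2d)+\ln(1/\delta))\big)$$

*labeled samples from $\mathcal D$, one can compute a feasible $P$ such that, with probability at least $1-\delta$,*

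$$\mathsf F(P)\le r\,\mathsf F^*+\varepsilon\qquad\text{and}\qquad\mathsf R(P)\le\Big(\frac{2}{1+\nu^q}\Big)^k(r\,\mathsf F^*+\varepsilon).$$

*The number of arithmetic operations is polynomial in $d$ and the sample size.*

*Proof.* Let $\chi_U=y^U/\lambda^{|U|/2}$ and $\eta=\varepsilon/(6r\sqrt{2^qk})$. Each $f\chi_U$ has variance at most $1$. As in Koriche and Bounia (2026), we estimate its mean by a median of means. With the stated sample size, all estimates with $|U|\le q$ are within $\eta$ with probability at least $1-\delta$.

Move each estimate toward zero by $\eta$, stopping at zero, and let $\tilde f$ be the resulting combination of the $\chi_U$. Its coefficients with $|U|\le q$ are within $2\eta$ of those of $f$, and are no larger in magnitude. Hence $b=\|f\|^2-\|\tilde f\|^2\ge0$.

A feasible $P$ has at most $2^qk$ nonzero centered coefficients. If $\|P\|\le3$, then

$$\big|\,\|f-P\|^2-\|\tilde f-P\|^2-b\,\big|=2\,\big|\mathbb E[(f-\tilde f)P]\big|\le12\,\eta\sqrt{2^qk}=2\varepsilon/r .$$

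Run Algorithm 1 on $\tilde f$ with anchor $c=f(\boldsymbol x)$. If $q=1$, use Lemma 1 instead, whose proof allows any anchor. Return the constant $c$ if it is closer to $\tilde f$. Comparison with this constant shows that both the output $P$ and the true optimum $P^*$ have norm at most $3$. Therefore

$$\|f-P\|^2\le r\big(\|\tilde f-P^*\|^2+b\big)+2\varepsilon/r\le r\|f-P^*\|^2+4\varepsilon .$$

For relevance we follow Koriche et al. (2026): anchoring gives $\mathsf R(P)\le\mathsf F(P)/\mathbb P[P(\boldsymbol z)=P(\boldsymbol x)]$. Let $z^{T_1},\dots,z^{T_s}$ be the nonconstant monomials of $P$, with $s\le k$. A product of $j$ of them has mean at least $\nu^{qj}$. Hence

$$\mathbb P[P(\boldsymbol z)=P(\boldsymbol x)]\ge\mathbb E\prod_{i=1}^s\frac{1+z^{T_i}}2\ge\Big(\frac{1+\nu^q}2\Big)^k .\qquad∎$$

For $q=1$, this gives ratio $1$ from $O(k\ln(2d/\delta)/\varepsilon^2)$ samples, for every $\sigma$. Both explainers of Koriche et al. (2026) have sample bounds quartic in $k$. For $q=2$, the sample size grows as $k\cosh^4(\sigma/2)$, against $k^4+k^2\cosh^4(\sigma/2)$ for linear IHT. Finally, the conversion factor never exceeds $2^k$, and it improves on the factor $(1+e^{-\sigma})^{qk}$ that they give for polynomials.

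## 6 Conclusion

Linear explanations can be optimized exactly at every level of locality, but interactions make locality costly. When the budget counts interactions, each degree beyond two multiplies the best achievable ratio by $e^\sigma$, up to constants depending on the degree. The obstruction is computational, since it holds when the model is given explicitly. Three questions remain.

**The last factor.** When main effects are counted and $q\ge3$, the optimal exponent of $e^\sigma$ lies between $q-2$ and $q-1$. Our gadget cannot close this gap, because Lemma 2 needs every two colors to share a face.

**Moderate locality.** The constant $c_q$ is very small, and the constant in Theorem 3 is large. The results identify the growth in $\sigma$, but say little about the best ratio near $\sigma=1$.

**Relaxed budgets.** Our lower bounds use the hard budget. For $h\le1$, keeping the $2^qk$ largest orthonormal coefficients of degree at most $q$ gives an unanchored polynomial with at most $4^qk$ monomials and error at most $\mathsf F^*$. The smallest enlargement of the budget that removes the dependence on $\sigma$ is open.
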